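\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\sato}{\models^{o}}
\newcommand{\sata}{\models^{a}}
\newcommand{\custompar}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Reachability in Interval Markov Chains using a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An Interval Markov Chain (IMC) specifies a set of finite Markov chains by
confining each transition probability to an interval. Bart, Delahaye, Lime,
Monfroy and Truchet showed that the once-and-for-all and at-every-step
semantics of IMCs satisfy the same quantitative reachability properties. We
give a short proof of their theorem, for finite chains, arbitrary intervals,
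and both strict and non-strict bounds. The required Markov chain is defined by
one averaging formula and verified by one application of the maximum
principle. The same argument gives the upper and the lower bound. It
uses only three immediate properties of reachability probabilities, and no
result on bisimulation or Markov decision processes.
\end{abstract}

\section{Introduction}

A Markov chain (MC for short) assigns an exact probability to each transition,
which is often more than a modeller knows. Interval Markov
chains~\cite{JL91} (IMCs for short) ask only for an interval, and parametric
IMCs~\cite{DLP16} (pIMCs for short) let its endpoints depend on parameters.
There are two common ways to say which MCs implement an IMC. In the
\emph{once-and-for-all} semantics, an implementation has the states of the IMC
and picks one value in each interval. In the \emph{at-every-step} semantics,
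it has a finite state space of its own, tied to that of the IMC by a
simulation relation.

The main theorem of Bart et al.~\cite[Theorem~1]{Bart17} says that the two
semantics satisfy the same quantitative reachability properties. Their proof
splits the states of an implementation and shows that the result is bisimilar
to the original. It then merges states inductively, checking each time that
the new chain is an implementation and controlling its reachability
probability through a geometric series. The journal version~\cite{Bart18} adds
a third semantics; our comparisons refer to the proof in the arXiv version
of~\cite{Bart17}.

Related results concern the reading of an IMC as a Markov decision process
(MDP)~\cite{SVA06}. This reading agrees with the once-and-for-all semantics on
reachability when the intervals are closed~\cite{CHK13}, and Krak et
al.~\cite{KTD19} treat closed convex sets of distributions. With open
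intervals the agreement can fail~\cite{Sproston}. One can also derive the
theorem of~\cite{Bart17} by turning the given implementation into a scheduler
of a finite MDP and quoting the optimality of memoryless
schedulers~\cite[Section~10.6]{BK08}. The work then lies in the quoted
result, whose textbook proof goes through the optimality equations, treats
minima and maxima separately, and needs a shortest-path argument for maxima.

In this paper we prove the theorem directly. To each state of the IMC we give
the average behaviour of the best implementation states related to it. We then
look at the related pairs of states on which the old reachability probability
exceeds the new one the most, and find that the excess there is zero. No
intermediate chain, induction on the number of states, optimal value or
limiting argument is needed, and replacing ``best'' by ``worst'' gives the
other bound.

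The ingredients have earlier sources. Favouring a state with extremal
reachability probability is the idea behind the merging step
of~\cite{Bart17}. Couplings are the basis of simulation in~\cite{JL91}.
Uniform randomization over equally good choices is a familiar device for MDPs
(see~\cite{CAH04} for randomization as a substitute for memory). The maximum
principle is the classical way to prove uniqueness of harmonic
functions~\cite{DS84}. Our contribution is to apply it on the satisfaction
relation itself, which averaging over ties makes possible. Complete proofs are
in the Appendix.

\section{Background}\label{sec:background}

For a finite set $X$, let $\Dist(X)$ be the set of probability distributions
on $X$. The \emph{support} of a distribution is the set of points of positive
probability. A \emph{label} is a subset of a fixed set $A$ of atomic
propositions.

\custompar{Discrete Time Markov Chains.}
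An MC $\M=(T,t_0,p,V)$ consists of a finite set $T$ of states, an initial
state $t_0\in T$, a transition function $p:T\to\Dist(T)$ and a labelling
$V:T\to 2^A$. We call $t'$ a \emph{successor} of $t$ if $p(t)(t')>0$. A set of
states is \emph{closed} if it contains all successors of its elements.

\custompar{Reachability.}
Fix a label $\alpha$, and call a state a \emph{target} if its label is
$\alpha$.\footnote{We only use that being a target depends on the label alone.
One may equally take as targets the states whose label contains $\alpha$.}
The probability $\Proba^{\M}_t(\Diamond\alpha)$ of reaching $\alpha$ from $t$
is the total probability of the finite paths that start in $t$ and end at
their first target. We omit the subscript when $t=t_0$. The function
$x(t)=\Proba^{\M}_t(\Diamond\alpha)$ has the following properties.
\begin{description}
\item[(R1)] If $t$ is a target, then $x(t)=1$.
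\item[(R2)] If $t$ is not a target, then $x(t)=\sum_{t'}p(t)(t')\,x(t')$.
\item[(R3)] On a closed set without targets, $x=0$.
\end{description}
Indeed, (R1) counts the path of length zero, (R2) groups the paths by their
first step, and in (R3) no path of positive probability meets a target.

\section{Markov Chain Abstractions}\label{sec:abstractions}

We recall the models and the satisfaction relations of~\cite{Bart17}.

\begin{definition}[Interval Markov Chain~\cite{JL91}]
An IMC is a tuple $\I=(S,s_0,P,V)$, with $S$, $s_0$ and $V$ as in an MC, where
$P(s,s')$ is a subinterval of $[0,1]$ for all $s,s'\in S$. The intervals may
be open, closed, half-open or empty.
\end{definition}

An MC satisfies $\I$ in the \emph{once-and-for-all} semantics, written
$\sato$, if it has the form $(S,s_0,q,V)$ and $q(s)(s')\in P(s,s')$ for every
state $s$ reachable from $s_0$ in this MC and every $s'\in S$.

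An MC $\M=(T,t_0,p,V^M)$ satisfies $\I$ in the \emph{at-every-step} semantics,
written $\M\sata\I$, if there is a \emph{satisfaction relation}
$\R\subseteq T\times S$. This means that $(t_0,s_0)\in\R$ and that, for each
$(t,s)\in\R$, we have $V^M(t)=V(s)$ and there is a function
$\delta_{t,s}:T\to(S\to[0,1])$ such that, for all $t'\in T$ and $s'\in S$:
\begin{enumerate}
\item[(a)] $\delta_{t,s}(t')\in\Dist(S)$ whenever $p(t)(t')>0$;
\item[(b)] $\sum_{u\in T}p(t)(u)\,\delta_{t,s}(u)(s')\in P(s,s')$;
\item[(c)] $(t',s')\in\R$ whenever $\delta_{t,s}(t')(s')>0$.
\end{enumerate}
As observed in~\cite{Bart17}, $\M\sato\I$ implies $\M\sata\I$ (see
Appendix~\ref{ap:general}).

\begin{example}\label{ex:basic}
Let $\I$ have a non-target $s_0$ and a target $s_1$, with
$P(s_0,s_0)=P(s_0,s_1)=[0,1]$, $P(s_1,s_1)=[1,1]$ and $P(s_1,s_0)=[0,0]$. Let
$\M$ follow the path $t_0,t_1,t_2,t_2,\ldots$ with probability $1$, where
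$t_0$ and $t_1$ are labelled like $s_0$, and $t_2$ like $s_1$. Then
$\M\sata\I$, with $\R=\{(t_0,s_0),(t_1,s_0),(t_2,s_1)\}$.
\end{example}

\custompar{Parametric Interval Markov Chains.}
In a pIMC $\mathcal{P}$, the endpoints of the intervals are rational functions
of finitely many parameters. A valuation $v$ of the parameters turns
$\mathcal{P}$ into an IMC $v(\mathcal{P})$. In either semantics, the
implementations of $\mathcal{P}$ are the MCs that satisfy some
$v(\mathcal{P})$.

\section{Quantitative Properties}\label{sec:quantitative}

\subsection{Equivalence of $\sato$ and $\sata$ for Quantitative Reachability}

Let ${\sim}\in\{\le,<,>,\ge\}$ and $b\in[0,1]$. An IMC $\I$ satisfies the
property $\Proba^{\I}(\Diamond\alpha)\sim b$ in a given semantics if one of
its implementations $\M$ in that semantics has
$\Proba^{\M}(\Diamond\alpha)\sim b$. Item~2 below is Theorem~1
of~\cite{Bart17}, and item~1 is the pointwise form that accompanies it there.

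\begin{theorem}\label{thm:main}
Let $\I$ be an IMC and $\alpha$ a label.
\begin{enumerate}
\item For every (finite) MC $\M\sata\I$, there are MCs $\M_{\le}\sato\I$ and
$\M_{\ge}\sato\I$ such that
\[
\Proba^{\M_{\le}}(\Diamond\alpha)\;\le\;\Proba^{\M}(\Diamond\alpha)
\;\le\;\Proba^{\M_{\ge}}(\Diamond\alpha).
\]
\item For all ${\sim}\in\{\le,<,>,\ge\}$ and $b\in[0,1]$, the two semantics
agree on whether $\I$ satisfies $\Proba^{\I}(\Diamond\alpha)\sim b$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{ap:main}, builds both chains explicitly. In
$\M_{\ge}$, a state $s$ imitates a uniformly chosen state among those related
to $s$ that are most likely to reach $\alpha$. In $\M_{\le}$ it does the same
with the least likely ones. The next example shows why we average.

\begin{example}[Example~\ref{ex:basic} continued]
Both $t_0$ and $t_1$ reach $\alpha$ with probability $1$. If $s_0$ imitates
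$t_0$ alone, it loops forever and the probability falls to $0$. Ties therefore
cannot be broken arbitrarily, a point left open by the merging step
in~\cite[Appendix~C.1]{Bart17}. With averaging, $s_0$ moves to $s_1$ with
probability $1/2$ at each step, and reaches it with probability $1$.
\end{example}

\custompar{Remark.}
Finiteness of $\M$, which is part of the definition of an MC here and
in~\cite{Bart17}, cannot be dropped. Following Sproston~\cite{Sproston},
replace both intervals $[0,1]$ in Example~\ref{ex:basic} by $(0,1)$. Every
once-and-for-all implementation reaches $s_1$ almost surely. An infinite chain
whose $i$-th attempt to leave $s_0$ succeeds with probability $2^{-i}$ does
not.

\subsection{Extension to pIMCs}

The CSP encodings of quantitative reachability in~\cite{Bart17} rely on the
parametric form of the theorem. It follows by applying
Theorem~\ref{thm:main} to each instance.

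\begin{corollary}\label{cor:pimc}
Let $\mathcal{P}$ be a pIMC, $\alpha$ a label, ${\sim}\in\{\le,<,>,\ge\}$ and
$b\in[0,1]$. The set of valuations $v$ such that some (resp.\ every)
implementation $\M$ of $v(\mathcal{P})$ has
$\Proba^{\M}(\Diamond\alpha)\sim b$ is the same in both semantics.
\end{corollary}

\section{Conclusion}

We have derived the equivalence of the two IMC semantics for quantitative
reachability from a maximum principle on the satisfaction relation. Besides
(R1)--(R3), the argument uses only that the chains are finite and that
intervals are convex. In particular it never needs an optimal implementation
to exist, which is why open intervals and strict bounds require no extra care.

\appendix

\section{Complements to Section~\ref{sec:abstractions}}\label{ap:general}

We check that $\M\sato\I$ implies $\M\sata\I$. Let $\M=(S,s_0,q,V)$, let $C$
be its set of reachable states, and take $\R=\{(s,s)\mid s\in C\}$. For
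$s\in C$, put $\delta_{s,s}(t')(s')=1$ if $t'=s'\in C$, and $0$ otherwise.
Then (c) is clear. Since $C$ is closed, (a) holds and the sum in (b) equals
$q(s)(s')$, which lies in $P(s,s')$.

\section{Complements to Section~\ref{sec:quantitative}}\label{ap:main}

\begin{proof}[Theorem~\ref{thm:main}]
Let $\I=(S,s_0,P,V)$ and $\M=(T,t_0,p,V^M)$, let $\R$ be a satisfaction
relation between them, and write $x(t)=\Proba^{\M}_t(\Diamond\alpha)$. For
$(t,s)\in\R$, put $w_{t,s}(t',s')=p(t)(t')\,\delta_{t,s}(t')(s')$. By
(a)--(c), $w_{t,s}$ is a distribution with support in $\R$, and
\begin{equation}\label{eq:marginals}
\sum_{s'}w_{t,s}(t',s')=p(t)(t'),
\qquad
\sum_{t'}w_{t,s}(t',s')\in P(s,s').
\end{equation}

\custompar{Construction.}
For each $s\in S$ occurring in $\R$, let $B(s)$ be the set of states related
to $s$ at which $x$ is largest, and put
\[
w_s=\frac{1}{|B(s)|}\sum_{u\in B(s)}w_{u,s},
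\qquad
q(s)(s')=\sum_{t'}w_s(t',s').
\]
Make the other states of $S$ absorbing, and let $\N=(S,s_0,q,V)$. The states
occurring in $\R$ include $s_0$ and form a closed set of $\N$. For each such
$s$, the number $q(s)(s')$ is by~\eqref{eq:marginals} an average of points of
the interval $P(s,s')$, so it lies in that interval. Hence $\N\sato\I$.

\custompar{Comparison.}
Write $y(s)=\Proba^{\N}_s(\Diamond\alpha)$, let
\[
D=\max_{(t,s)\in\R}\bigl(x(t)-y(s)\bigr),
\]
and let $Z$ be the set of pairs attaining $D$. We show that $D=0$. Related
states have the same label, so if a pair of $Z$ contains a target, then
$D=1-1=0$ by (R1).

Otherwise, take any $(t,s)\in Z$. Then $t\in B(s)$, since $t$ maximizes $x$
among the states related to $s$. Every $u\in B(s)$ is a non-target with
$x(u)=x(t)$, so (R2) and~\eqref{eq:marginals} give
$x(t)=\sum_{t',s'}w_{u,s}(t',s')\,x(t')$. Average this over $u\in B(s)$, and
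subtract the equation $y(s)=\sum_{t',s'}w_s(t',s')\,y(s')$, which is (R2)
in $\N$:
\[
D=\sum_{(t',s')\in\R}w_s(t',s')\,\bigl(x(t')-y(s')\bigr).
\]
This is an average of numbers that are at most $D$, so the support of $w_s$
lies in $Z$. Every successor of $s$ occurs in this support, by the definition
of $q$. So does every successor of $t$, by~\eqref{eq:marginals} and because
$t\in B(s)$. Thus the projections of $Z$ on $T$ and on $S$ are closed in $\M$
and in $\N$ respectively. They contain no target, so $D=0-0=0$ by (R3).

Since $(t_0,s_0)\in\R$, we get $x(t_0)\le y(s_0)$, and we take $\M_{\ge}=\N$.
Now define $B(s)$ by the smallest value of $x$, and $D$ as the minimum. The
same argument, with ``minimizes'' and ``at least'' in place of ``maximizes''
and ``at most'', gives $D=0$ again. This time $x(t_0)\ge y(s_0)$, and we take
$\M_{\le}=\N$. This proves item~1.

For item~2, a once-and-for-all witness of the property is an at-every-step
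witness by Appendix~\ref{ap:general}. Conversely, an at-every-step witness
$\M$ can be replaced by $\M_{\le}$ if $\sim$ is $\le$ or $<$, and by
$\M_{\ge}$ if $\sim$ is $\ge$ or $>$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:pimc}]
For ``some'', apply item~2 of Theorem~\ref{thm:main} to $v(\mathcal{P})$. For
``every'', apply it to the negation of $\sim$, which is again one of
$\le,<,>,\ge$.\qed
\end{proof}

\end{document}
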